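# WHERE THE DISCRETIZATION BARRIER BEGINS: A SHARP DECAY THRESHOLD FOR PHASELESS SAMPLING WITH A CIRCULAR APERTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phaseless samples of the short-time Fourier transform (STFT) on a separable lattice never determine all square-integrable signals. For band-limited windows, a dense enough lattice does determine the signals supported in a given compact set. We locate the transition between these regimes for the window $\mathbf J_a$, the Fourier transform of the indicator function of a planar disk. Let $\mathcal L\subseteq\mathbb R^4$ be a lattice whose frequencies form a lattice $\Gamma\subseteq\mathbb R^2$. Within the class of signals with $e^{c|t|^2}f\in L^2(\mathbb R^2)$, the samples on $\mathcal L$ give uniqueness up to a global phase if $c>\frac\pi2\operatorname{vol}(\Gamma)$, and they do not if $c<\frac\pi2\operatorname{vol}(\Gamma)$. The case of equality is left open. Among signals of exponential decay, every lattice determines $f$ up to a unimodular rational factor. For the Airy disk function $\mathbf J_a^2$ we prove uniqueness when $c>6\pi\operatorname{vol}(\Gamma)$, without a claim of optimality.

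**Keywords.** phase retrieval, short-time Fourier transform, lattice, Airy disk, Gaussian decay, far field

**AMS subject classifications.** 42B10, 32A15, 94A12, 94A20

## 1. INTRODUCTION

This article is concerned with the gap between two facts about phaseless sampling of the STFT.

- For every window and every separable lattice, there are inequivalent signals in $L^2(\mathbb R^d)$ with the same spectrogram samples [5, 6]. This is known as the discretization barrier.
- Grohs, Liehr and Shafkulovska [10] showed that, for many windows, the barrier disappears on $L^2(K)$ with $K$ compact, provided the lattice is dense enough in terms of $K$.

Compact support is the strongest of all decay conditions. We ask how much decay is actually needed on a given lattice.

### 1.1. Phaseless sampling on lattices

The STFT of $f\in L^2(\mathbb R^d)$ with window $g\in L^2(\mathbb R^d)$ is
$$V_gf(x,\xi)=\int_{\mathbb R^d} f(t)\overline{g(t-x)}e^{-2\pi i\xi\cdot t}\,dt .$$
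We write $f\sim h$ if $h=\tau f$ for a constant $\tau$ with $|\tau|=1$. A pair $(g,\mathcal L)$ *does phase retrieval on* $X\subseteq L^2(\mathbb R^d)$ if
$$f,h\in X,\quad |V_gf|=|V_gh|\ \text{on }\mathcal L\quad\Longrightarrow\quad f\sim h .$$

The closest earlier result is [10, Theorem 1.8]. If $g\ne0$ has spectrum in a compact set $K'$, it gives phase retrieval on $L^2(K)$ whenever $(K'-K')\times(K-K)$ fits into a fundamental domain of the reciprocal lattice $\mathcal L^*$. The proof goes through completeness of translates in $C(K)$, a theme continued in [14]. The required density tends to infinity as $K$ exhausts $\mathbb R^d$. The same holds for the frequency sampling rate in the results for compactly supported signals and Gaussian windows [7, 19].

Uniqueness on all of $L^2$ has been obtained by using several windows [9], or by giving up lattices [3, 8]. We are not aware of an earlier sharp decay threshold for a single window and a fixed lattice. Trade-offs between decay and sampling density do appear in the discrete Pauli problem [15].

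### 1.2. The circular aperture

From now on $d=2$. Let $D_a$ be the closed centered disk of radius $a>0$, and put
$$\mathbf J_a(t)=\mathcal F1_{D_a}(t)=\frac{aJ_1(2\pi a|t|)}{|t|},\qquad \mathbf A_a=\mathbf J_a^2 .$$
The function $\mathbf J_a$ is the amplitude of the wave diffracted by a circular aperture. Its intensity $\mathbf A_a$ is the Airy disk function of [10, Example 5.5].

We measure decay by the spaces
$$L^2_c=\{f: e^{c|t|^2}f\in L^2(\mathbb R^2)\},\qquad L^2_{\exp}=\{f: e^{\varepsilon|t|}f\in L^2(\mathbb R^2)\text{ for some }\varepsilon>0\},$$
where $c>0$. For a lattice $\mathcal L\subseteq\mathbb R^2\times\mathbb R^2$, let $\Gamma_{\mathcal L}$ be the closure of its projection to the frequency plane. We set
$$\mathsf v(\mathcal L)=\begin{cases}\operatorname{vol}(\Gamma_{\mathcal L})&\text{if $\Gamma_{\mathcal L}$ is a lattice,}\\ 0&\text{otherwise.}\end{cases}$$
For a separable lattice, $\mathsf v(\Lambda\times\Gamma)=\operatorname{vol}(\Gamma)$.

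### 1.3. Objectives of this paper

We pursue three aims:

- to find the decay rate at which the barrier sets in for $\mathbf J_a$;
- to describe what can go wrong at slower, but still exponential, decay;
- to replace compact support by a decay condition for $\mathbf A_a$.

We do not use completeness of translates. Instead, we show that every lattice determines the full asymptotic expansion of the spectrogram as the window moves off to infinity.

Several ingredients have known origins. The conflict between the rings of $\mathcal F1_{D_a}$ and the additive structure of a discrete set was exploited, for a different purpose, by Iosevich, Katz and Tao [13]. Far-field expansions are used for phase recovery in Novikov's work on holography [16]. The rational factors below are a form of classical zero flipping [1, 17]. The use of Weierstrass' $\sigma$-function is standard in Fock space theory [4], and the appendix uses the weighted $\bar\partial$-identity underlying [12].

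### 1.4. Main results

#### 1.4.1. The threshold

**Theorem 1.1.** *Let $a,c>0$ and let $\mathcal L\subseteq\mathbb R^4$ be a lattice.*

i) *If $c>\frac\pi2\mathsf v(\mathcal L)$, then $(\mathbf J_a,\mathcal L)$ does phase retrieval on $L^2_c$.*

ii) *If $c<\frac\pi2\mathsf v(\mathcal L)$, then it does not.*

The threshold does not depend on the radius $a$. For $\mathcal L=\Lambda\times\Gamma$ it does not depend on the scanning lattice $\Lambda$ either. We do not decide the case of equality.

#### 1.4.2. Below the threshold

Uniqueness fails only in a very restricted way.

**Theorem 1.2.** *Let $a>0$, let $\mathcal L\subseteq\mathbb R^4$ be a lattice, and let $f,h\in L^2_{\exp}$ satisfy $|V_{\mathbf J_a}f|=|V_{\mathbf J_a}h|$ on $\mathcal L$. Then there is a polynomial $P\neq0$ such that*
$$Ph=\overline Pf .$$
*In particular $|f|=|h|$ almost everywhere. If $f$ and $h$ are both real-valued, then $h=\pm f$.*

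Exponential decay cannot be replaced by membership in the Schwartz class. If $f_1,f_2$ are nonzero real Schwartz functions whose spectra are compact and more than $2a$ apart, then $f_1\pm f_2$ have the same spectrogram but different moduli.

#### 1.4.3. The Airy disk function

**Theorem 1.3.** *Let $a>0$, let $\mathcal L\subseteq\mathbb R^4$ be a lattice, and let $c>6\pi\,\mathsf v(\mathcal L)$. Then $(\mathbf A_a,\mathcal L)$ does phase retrieval on $L^2_c$.*

We do not know the optimal decay condition for $\mathbf A_a$.

Compactly supported signals belong to every $L^2_c$. For $\mathbf J_a$ and $\mathbf A_a$, the density hypothesis of [10, Theorem 1.8] can therefore be dropped altogether. Every lattice does phase retrieval on $\bigcap_{c>0}L^2_c$.

#### 1.4.4. Comparison with Gaussian windows

For $g(t)=e^{-\pi|t|^2}$ and $\mathsf v(\mathcal L)>0$, no decay condition suffices, as a variant of the examples in [2] shows. Take $0\ne k\in\Gamma_{\mathcal L}^*$ and a smooth $u\ne0$ with small support. The functions $f_\pm=(u\pm iu(\cdot-k))/g$ are compactly supported and inequivalent, and
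$$V_gf_\pm(x,\gamma)=(1\pm ie^{2\pi k\cdot x})\,V_g(u/g)(x,\gamma),\qquad \gamma\in\Gamma_{\mathcal L}.$$
In this respect the circular aperture is a better window than the Gaussian.

### 1.5. Outline

Section 2 collects standard facts. Section 3 shows that lattice samples determine far fields. Theorems 1.2, 1.1 and 1.3 are proved in Sections 4, 5 and 6, respectively. One auxiliary proof is deferred to Section 7.

## 2. PRELIMINARIES AND BASIC DEFINITIONS

### 2.1. Normalization

We use $\hat f(\xi)=\mathcal Ff(\xi)=\int f(t)e^{-2\pi i\xi\cdot t}dt$. Replacing $f$ by $f(\cdot/a)$ and $(x,\xi)$ by $(ax,\xi/a)$ divides both $c$ and $\mathsf v(\mathcal L)$ by $a^2$. We may therefore assume $a=1$, and we write $\mathbf J,\mathbf A,D$ without the index.

Put $\Pi f=f*\mathbf J$ and $f^\gamma(t)=e^{-2\pi i\gamma\cdot t}f(t)$. Then
$$V_{\mathbf J}f(x,\gamma)=\Pi f^\gamma(x)=\int_D\hat f(\gamma+\xi)e^{2\pi ix\cdot\xi}\,d\xi. \tag{1}$$
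This is an entire function of $x$. On $\mathbb R^2$ we have $\Pi\bar f=\overline{\Pi f}$.

If $0\ne f\in L^2_{\exp}$, then $\hat f$ is real-analytic, so the spectrum of $\Pi f$ is all of $D$. We use freely that the zero set of a nonzero real-analytic function has measure zero.

The closed group $\Gamma_{\mathcal L}$ spans $\mathbb R^2$. If it is not a lattice, then it contains a line, and hence lattices of arbitrarily small volume. Thus in all cases
$$\mathsf v(\mathcal L)=\inf\{\operatorname{vol}(\Gamma):\Gamma\subseteq\Gamma_{\mathcal L}\text{ a lattice}\}. \tag{2}$$

### 2.2. Bessel functions

We call a bounded continuous function $g$ on $\mathbb R^2$ *of Hankel type* if, for every $N$,
$$g(x)=\sum_j\sum_{0\le n<N}a_{j,n}\,e^{2\pi ij|x|}|x|^{-\nu-n}+O(|x|^{-\nu-N}),\qquad |x|\to\infty .$$
Here $\nu>0$, and $j$ runs through a fixed finite set of integers.

Hankel's expansions of the Bessel functions hold uniformly in closed subsectors of $|\arg z|<\pi$ [18, Chapter VII]. They show that $\mathbf J$ is of Hankel type with
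$$\nu=\tfrac32,\qquad j=\pm1,\qquad a_{\pm1,0}=(2\pi)^{-1}e^{\mp3\pi i/4}.$$
Hence $\mathbf A$ is of Hankel type with $\nu=3$ and $j\in\{0,\pm2\}$.

We need one more example. Let $\ell(\xi)=\log|1-|\xi|^2|$, fix $\chi\in C_c^\infty(\mathbb R^2)$ with $\chi=1$ on $D_2$, and set
$$\mathbf Y=\mathcal F^{-1}(\chi\ell).$$
We have $\nabla\ell=-2\xi\,\mathrm{p.v.}(1-|\xi|^2)^{-1}$, and classically $\mathcal F^{-1}\mathrm{p.v.}(1-|\xi|^2)^{-1}=\pi^2Y_0(2\pi|x|)$. It follows that $\mathcal F^{-1}\ell=\pi Y_1(2\pi|x|)/|x|$ away from the origin. The transform of the smooth symbol $(1-\chi)\ell$ decreases rapidly at infinity. Finally, $2J_1=H_1^{(1)}+H_1^{(2)}$ and $2iY_1=H_1^{(1)}-H_1^{(2)}$. Therefore $\mathbf Y$ is of Hankel type, and its coefficients with $j=\pm1$ are those of $\mathbf J$ multiplied by $\mp\pi i$.

### 2.3. Lattices and holomorphic functions

Identify $\mathbb R^2$ with $\mathbb C$, and let $\Gamma$ be a lattice of volume $\mathsf v$. Multiplying Weierstrass' $\sigma$-function by a suitable $e^{\alpha z^2}$ gives an entire function $\sigma_\Gamma$ with simple zeros exactly at $\Gamma$, such that
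$$|\sigma_\Gamma(z)|\,e^{-\pi|z|^2/(2\mathsf v)}\quad\text{is $\Gamma$-periodic;} \tag{3}$$
see [4, Section 3]. Slower growth is incompatible with that many zeros.

**Lemma 2.1.** *Let $G$ be holomorphic on $\mathbb C\setminus\{0\}$, with $\log|G(z)|\le A|z|^2+O(|z|)$ at infinity for some $A<\pi/(2\mathsf v)$. Let $\Gamma'\subseteq\Gamma$ omit only $O(r)$ points of $\Gamma\cap D_r$ as $r\to\infty$. If $G$ vanishes at points $z_\gamma$, $\gamma\in\Gamma'$, with $z_\gamma-\gamma\to0$ as $|\gamma|\to\infty$, then $G=0$.*

*Proof.* Suppose $G\ne0$. It has at least $\pi r^2/\mathsf v-O(r)$ zeros in $1\le|z|\le r$. By Jensen's formula for annuli, the mean of $\log|G|$ over $|z|=r$ is at least $\pi r^2/(2\mathsf v)-O(r)$. This contradicts the growth bound. $\square$

## 3. FAR FIELDS

### 3.1. Expansion of the STFT

We say that $U(x,\xi)$ *has a far field* if there is $\nu$ such that, for every $N$,
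$$U(r\theta,\xi)=\sum_{0\le n<N}r^{-\nu-n}u_n(\theta,r,\xi)+O(r^{-\nu-N})$$
uniformly in $r\ge1$, $\theta\in S^1$ and $\xi\in\mathbb R^2$. Here each $u_n(\theta,s,\xi)$ is continuous, and is a trigonometric polynomial of period $1$ in $s$. The coefficients $u_n$ are unique, and such expansions can be multiplied.

**Lemma 3.1.** *Let $g$ be of Hankel type. There are polynomials $p_{j,n}$, with $p_{j,0}=a_{j,0}$, such that for every $N$*
$$g(r\theta-t)=\sum_j\sum_{n<N}r^{-\nu-n}e^{2\pi ij(r-\theta\cdot t)}p_{j,n}(\theta,t)+O\big(r^{-\nu-N}(1+|t|)^{3N+\nu}\big), \tag{4}$$
*uniformly in $r\ge1$, $\theta\in S^1$ and $t\in\mathbb R^2$.*

*Proof.* Let $|t|\le r/2$ and $s=1/r$. Then
$$|r\theta-t|=r|\theta-st|,\qquad |r\theta-t|-r=\frac{s|t|^2-2\theta\cdot t}{1+|\theta-st|}.$$
Insert these into the expansion of $g$ and apply Taylor's formula in $s$. Each derivative in $s$ costs at most a factor $O((1+|t|)^2)$. This proves (4) for $|t|\le r/2$, with $p_{j,n}$ of degree at most $2n$ in $t$. For $|t|>r/2$, every term in (4) is bounded by the error term. $\square$

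Let $g\in\{\mathbf J,\mathbf A\}$ and $f,h\in L^2_{\exp}$. Integrating (4) against $f(t)e^{-2\pi i\xi\cdot t}$ shows that $V_gf$ has a far field. Hence so does $|V_gf|^2-|V_gh|^2$.

### 3.2. Lattice samples determine far fields

**Proposition 3.2.** *If $U$ has a far field and vanishes on a lattice $\mathcal L\subseteq\mathbb R^4$, then all its coefficients $u_n$ vanish on $S^1\times\mathbb R\times\Gamma_{\mathcal L}$.*

*Proof.* We argue by induction and assume the claim for all indices below $n$. Then
$$u_n(x/|x|,|x|,\xi)\to0\qquad\text{as }|x|\to\infty,\ (x,\xi)\in\mathcal L. \tag{5}$$

Fix $\theta\in S^1$ such that $\mathcal L^*$ contains no point $(\tau\theta,k)$ with $\tau\neq0$. This excludes only countably many directions. Choose $(x_m,\xi_m)\in\mathcal L$ at bounded distance from $(m\theta,0)$. Along a subsequence, $\xi_m\to\xi_\infty\in\Gamma_{\mathcal L}$ and $|x_m|\to s_\infty$ modulo $1$.

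For $(y,\eta)\in\mathcal L$ we have $|x_m+y|-|x_m|\to\theta\cdot y$. Applying (5) at $(x_m+y,\xi_m+\eta)$ gives
$$u_n(\theta,\,s_\infty+\theta\cdot y,\,\xi_\infty+\eta)=0 .$$

The group $\{(\theta\cdot y,\eta):(y,\eta)\in\mathcal L\}$ is dense in $\mathbb R\times\Gamma_{\mathcal L}$. Indeed, if a character $e^{2\pi i(\tau s+k\cdot\eta)}$ is trivial on it, then $(\tau\theta,k)\in\mathcal L^*$. Hence $\tau=0$, and the character is trivial on $\mathbb R\times\Gamma_{\mathcal L}$.

Thus $u_n(\theta,\cdot,\cdot)$ vanishes on $\mathbb R\times\Gamma_{\mathcal L}$ for a dense set of $\theta$, and by continuity for all $\theta$. $\square$

## 4. SIGNALS OF EXPONENTIAL DECAY

### 4.1. From the far field to the whole plane

**Proposition 4.1.** *If $f,h\in L^2_{\exp}$ and $|V_{\mathbf J}f|=|V_{\mathbf J}h|$ on a lattice $\mathcal L$, then the same equality holds on $\mathbb R^2\times\Gamma_{\mathcal L}$.*

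*Proof.* Fix $\gamma\in\Gamma_{\mathcal L}$. By Proposition 3.2, $U=|\Pi f^\gamma|^2-|\Pi h^\gamma|^2$ decreases rapidly, so $\hat U$ is smooth. By (1),
$$\hat U(\xi)=\int_{D\cap(D+\xi)}T(\xi,\eta)\,d\eta$$
with $T$ real-analytic on $\mathbb R^4$. In particular $\hat U$ is supported in $D_2$, and so it vanishes to infinite order on $|\xi|=2$.

Let $\xi=2\theta\cos\alpha$ with $\theta\in S^1$ and $0\le\alpha\le\pi/2$. The lens $D\cap(D+\xi)$ is parametrized by
$$\eta=\big(\cos\alpha+s(\cos b\alpha-\cos\alpha)\big)\theta+(\sin b\alpha)\,\theta^\perp,\qquad (s,b)\in[-1,1]^2,$$
with Jacobian $\alpha(\cos b\alpha)(\cos b\alpha-\cos\alpha)$. Hence $\alpha\mapsto\hat U(2\theta\cos\alpha)$ agrees on $[0,\pi/2]$ with a real-analytic function on $\mathbb R$. It vanishes to infinite order at $\alpha=0$, and therefore identically. $\square$

### 4.2. The far-field bracket

By Lemma 3.1, each $f\in L^2_{\exp}$ defines two formal power series $B^f_\pm$ in $1/r$, such that $\Pi f(r\theta)$ has the asymptotic expansion
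$$r^{-3/2}\big(e^{2\pi ir}B^f_+(\theta,1/r)+e^{-2\pi ir}B^f_-(\theta,1/r)\big). \tag{6}$$
Their coefficients are real-analytic in $\theta\in S^1$, and
$$B^f_\pm(\theta,0)=a_{\pm1,0}\,\hat f(\pm\theta). \tag{7}$$

**Definition 4.2.** The *bracket* of $f,h\in L^2_{\exp}$ is the formal series
$$[f,h]=B_+^fB_-^h-B_-^fB_+^h .$$

The next two lemmas draw global conclusions from a vanishing and from a non-vanishing bracket.

**Lemma 4.3.** *If $f,h\in L^2_{\exp}$ and $[f,h]=0$, then $f\,\Pi h=h\,\Pi f$ almost everywhere.*

*Proof.* **Step 1: A rapidly decreasing function.** By Section 2.2, the expansion of $f*\mathbf Y$ is (6) with $B_\pm^f$ replaced by $\mp\pi iB^f_\pm$. Therefore
$$W=(f*\mathbf Y)\,\Pi h-(h*\mathbf Y)\,\Pi f$$
has the expansion $-2\pi i\,r^{-3}[f,h]=0$. Thus $\hat W$ is smooth.

Put $S(\xi,\eta)=\hat f(\xi-\eta)\hat h(\eta)-\hat h(\xi-\eta)\hat f(\eta)$. For $|\xi|\le1$,
$$\hat W(\xi)=\int_D\ell(\xi-\eta)S(\xi,\eta)\,d\eta .$$
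The Fourier transform of $f\,\Pi h-h\,\Pi f$ is the real-analytic function
$$I(\xi)=\int_DS(\xi,\eta)\,d\eta .$$
Since $S(\xi,\xi-\eta)=-S(\xi,\eta)$, the integral of $S(\xi,\cdot)$ over $D+\xi$ equals $-I(\xi)$.

**Step 2: The logarithmic term of $\hat W$.** Fix $\theta\in S^1$ and let $\xi=s\theta$ with $|s|<1/2$. Write $\eta$ in polar coordinates $(\rho,\alpha)$, measuring the angle from $\theta$. Then
$$1-|\xi-\eta|^2=(\rho_+-\rho)(\rho+\rho_-),\qquad \rho_\pm=\sqrt{1-s^2\sin^2\alpha}\pm s\cos\alpha>0,$$
and $D+\xi=\{\rho\le\rho_+\}$.

Let $G(s,\alpha,\rho)$ be the primitive in $\rho$ of $\rho S$ that vanishes at $\rho=\rho_+$. Both $G$ and $G/(\rho-\rho_+)$ are smooth. Write $\equiv$ for equality up to a smooth function of $s$. Integration by parts in $\rho$ gives
$$\hat W(s\theta)\equiv\int_0^{2\pi}\!\!\int_0^1\partial_\rho G\,\log|\rho_+-\rho|\,d\rho\,d\alpha\equiv\int_0^{2\pi}G(s,\alpha,1)\log|\rho_+-1|\,d\alpha .$$

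Setting $\rho=1$ in the factorization above, we find
$$\log|\rho_+-1|=\log|s|+\log|2\cos\alpha-s|-\log(1+\rho_-).$$
The last term is smooth. The middle term also contributes a smooth function of $s$, because $2\cos\alpha-s$ can be taken as the variable of integration near each of its two simple zeros. Finally,
$$\int_0^{2\pi}G(s,\alpha,1)\,d\alpha=\int_DS\,d\eta-\int_{D+\xi}S\,d\eta=2I(\xi).$$
Hence $\hat W(s\theta)\equiv2I(s\theta)\log|s|$.

By Step 1, $I(s\theta)\log|s|$ is smooth at $s=0$. This forces the analytic function $s\mapsto I(s\theta)$ to vanish identically. As $\theta$ was arbitrary, $I=0$. $\square$

**Lemma 4.4.** *Let $f,h\in L^2_{\exp}$ satisfy $|\Pi f|=|\Pi h|$ on $\mathbb R^2$ and $[f,\bar h]\ne0$. Then there are nonzero polynomials $P,Q$ with $Ph=Qf$.*

*Proof.* Let $F,F^*,H,H^*$ be the entire functions $\Pi f,\Pi\bar f,\Pi h,\Pi\bar h$. They are nonzero, and $FF^*=HH^*$ on $\mathbb C^2$.

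**Step 1: The expansion on complex lines.** For $\theta\in S^1$ and $z\in\mathbb C$,
$$F(z\theta)=\int_{-1}^1\sqrt{1-p^2}\,\Phi(p)e^{2\pi izp}dp,\qquad \Phi(p)=\int_{-1}^1\hat f\big(p\theta+s\sqrt{1-p^2}\,\theta^\perp\big)ds .$$
The second integral is analytic and even in the square root, so $\Phi$ is smooth on $[-1,1]$.

Given $M$, write $\Phi$ as a polynomial plus $(1-p^2)^M$ times a smooth function. The polynomial contributes a linear combination of derivatives of $J_1(2\pi z)/z$, to which Hankel's expansion applies. The rest contributes $O(|z|^{-M}e^{2\pi|\operatorname{Im}z|})$, by integration by parts.

Consequently (6) remains valid with $r$ replaced by $z$ in the half-plane $\operatorname{Re}z\ge0$. The error after $N$ terms is $O(|z|^{-3/2-N}e^{2\pi|\operatorname{Im}z|})$. The same applies to $H^*$.

**Step 2: Rationality on lines.** The coefficients of $[f,\bar h]$ are analytic on $S^1$. For all but finitely many $\theta$, this series is therefore nonzero both at $\theta$ and at $-\theta$. Fix such a $\theta$.

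The bracket is the determinant of the matrix that expresses $z^{3/2}(F(z\theta),H^*(z\theta))$ through $(e^{2\pi iz},e^{-2\pi iz})$. Truncate the expansions after the order of its first nonzero coefficient and apply Cramer's rule. For some $k$ and all large $|z|$, this gives
$$|F(z\theta)|+|H^*(z\theta)|\ge|z|^{-k}e^{2\pi|\operatorname{Im}z|}.$$
Here we use the expansion at $\theta$ if $\operatorname{Re}z\ge0$, and the one at $-\theta$ otherwise.

On this line, the meromorphic function $m=H/F=F^*/H^*$ satisfies
$$|m|\,(|F|+|H^*|)=|H|+|F^*|\lesssim e^{2\pi|\operatorname{Im}z|}.$$
Thus $m$ is polynomially bounded near infinity, and so it is rational.

**Step 3: Rationality on $\mathbb C^2$.** By Step 2 there is an $N$ such that, on infinitely many lines $\mathbb C\theta$, the function $H/F$ is a quotient of polynomials of degree at most $N$. Let $F_n,H_n$ be the homogeneous parts of degree $n$ of $F,H$, taken to be zero for $n<0$. The linear system
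$$\sum_{k=0}^N\big(p_kH_{n-k}(x)-q_kF_{n-k}(x)\big)=0,\qquad n\ge0,$$
has a nontrivial solution for each $x\ne0$ on these lines. Its minors of size $2N+2$ are polynomials in $x$ that vanish on infinitely many lines, so they vanish identically.

Hence the system has a nontrivial solution with $p_k,q_k\in\mathbb C[x]$. This means that
$$p(x,z)H(zx)=q(x,z)F(zx)$$
for polynomials $p,q$, not both zero. Cancel their largest common power of $z-1$ and put $z=1$. We obtain $PH=QF$ with $P,Q$ not both zero. Since $F,H\ne0$, both are nonzero.

In the interior of $D$, the Fourier transforms of $PH$ and $QF$ equal $\widehat{Ph}$ and $\widehat{Qf}$. These two functions are real-analytic, so $Ph=Qf$. $\square$

### 4.3. Implications for sampled STFT phase retrieval

We now prove Theorem 1.2 in a more precise form.

**Theorem 4.5.** *Let $f,h\in L^2_{\exp}$ satisfy $|V_{\mathbf J}f|=|V_{\mathbf J}h|$ on a lattice $\mathcal L$. There is a polynomial $P\ne0$ such that $Ph=\overline Pf$ and*
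$$P\,\Pi h^\gamma=\overline P\,\Pi f^\gamma\quad\text{on }\mathbb R^2 \tag{8}$$
*for all $\gamma\in\Gamma_{\mathcal L}$ with at most one exception.*

*Proof.* Put $F_\gamma=\Pi f^\gamma$ and $H_\gamma=\Pi h^\gamma$. By Proposition 4.1, $|F_\gamma|=|H_\gamma|$ on $\mathbb R^2$ for all $\gamma\in\Gamma_{\mathcal L}$. If one of $f,h$ is zero, then so is the other, and there is nothing to prove. Otherwise $E=\{f\ne0\}$ has positive measure, and $F_\gamma,H_\gamma\ne0$ almost everywhere.

**Step 1: $[f^\gamma,h^\gamma]\ne0$ for at most one $\gamma$.** For such a $\gamma$, apply Lemma 4.4 to $f^\gamma$ and $\overline{h^\gamma}$. It shows that $e^{4\pi i\gamma\cdot t}\,\bar h/f$ agrees almost everywhere on $E$ with a nonzero rational function. If this held for $\gamma\ne\gamma'$, then $e^{4\pi i(\gamma-\gamma')\cdot t}$ would be rational, which is false.

Call the remaining $\gamma$ *regular*. By Lemma 4.3,
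$$fH_\gamma=hF_\gamma\quad\text{almost everywhere, for regular }\gamma. \tag{9}$$
In particular $h\ne0$ almost everywhere on $E$.

**Step 2: $[f^\gamma,\overline{h^\gamma}]=0$ for at most one regular $\gamma$.** For such a $\gamma$, Lemma 4.3 and (9) give
$$H_\gamma/h^\gamma=F_\gamma/f^\gamma=\overline{H_\gamma/h^\gamma}\quad\text{almost everywhere on }E .$$
Suppose this holds for $\gamma$ and $\gamma'$. Then $e^{2\pi i(\gamma-\gamma')\cdot t}H_\gamma\overline{H_{\gamma'}}$ is real almost everywhere on $E$, and by analyticity on all of $\mathbb R^2$. Its spectrum is therefore symmetric about the origin.

By the Titchmarsh–Lions theorem [11, Theorem 4.3.3], convex hulls of compact supports add under convolution. The convex hull of this spectrum is thus $\gamma-\gamma'+D_2$. Hence $\gamma=\gamma'$.

**Step 3: Conclusion.** Since $\Gamma_{\mathcal L}$ is infinite, some $\gamma$ has $[f^\gamma,\overline{h^\gamma}]\ne0$. Lemma 4.4 then gives $Ph=Qf$, and we may take $P,Q$ coprime.

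By (9), for every regular $\gamma$ we have $PH_\gamma=QF_\gamma$ almost everywhere on $E$, and hence everywhere. Taking moduli gives $P\overline P=Q\overline Q$. By coprimality, $Q=\tau\overline P$ with $|\tau|=1$. Replacing $P$ by $\tau^{-1/2}P$ finishes the proof. $\square$

If $f\ne0$ and $h$ are real-valued, then $\overline P/P=\pm1$ almost everywhere on $E$, so this rational function is constant. This completes the proof of Theorem 1.2.

## 5. SIGNALS OF GAUSSIAN DECAY

### 5.1. Lattices of circles

On $\mathbb C^2$ we use the coordinates $z=\zeta_1+i\zeta_2$ and $w=\zeta_1-i\zeta_2$. The real plane is $\{w=\bar z\}$, and
$$|\operatorname{Im}\zeta|=\tfrac12|z-\bar w|,\qquad |z|^2+|w|^2=2|\zeta|^2,\qquad zw=\zeta_1^2+\zeta_2^2 .$$
For $u\in L^2_c$ the function $\hat u$ is entire. The Cauchy–Schwarz inequality gives $|\hat u(\zeta)|\lesssim e^{\pi^2|\operatorname{Im}\zeta|^2/c}$, that is,
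$$|\hat u(z,w)|\lesssim e^{A|z-\bar w|^2},\qquad A=\frac{\pi^2}{4c}. \tag{10}$$
Note that $A<\pi/(2\mathsf v)$ exactly when $c>\frac\pi2\mathsf v$.

The complexification of the circle $\gamma+S^1$ is the conic $(z-\gamma)(w-\bar\gamma)=1$. It is parametrized by
$$C_\gamma(\lambda)=(\gamma+\lambda,\ \bar\gamma+1/\lambda),\qquad\lambda\in\mathbb C\setminus\{0\}.$$
An entire function that vanishes on the circle vanishes on the whole conic.

**Proposition 5.1.** *Let $\Gamma\subseteq\mathbb R^2$ be a lattice of volume $\mathsf v$.*

i) *If $c>\frac\pi2\mathsf v$, $u\in L^2_c$, and $\hat u$ vanishes on $\gamma+S^1$ for all but finitely many $\gamma\in\Gamma$, then $u=0$.*

ii) *If $0<c<\frac\pi2\mathsf v$, then there is $u\ne0$ with $|u(t)|\lesssim e^{-c|t|^2}$ such that $\hat u$ vanishes on $\gamma+S^1$ for every $\gamma\in\Gamma$.*

*Proof.* i) Fix $w$. For all large $\gamma\in\Gamma$, the function $\hat u(\cdot,w)$ vanishes at $z_\gamma=\gamma+(w-\bar\gamma)^{-1}$. By (10) and Lemma 2.1 it vanishes identically.

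ii) Define
$$\Theta(z,w)=\sigma_\Gamma(z)\,\overline{\sigma_\Gamma(\bar w)}\,\Big(1-\frac1{zw}\Big)\prod_{\gamma\in\Gamma\setminus\{0\}}\Big(1-\frac1{(z-\gamma)(w-\bar\gamma)}\Big)e^{1/|\gamma|^2}.$$
Let $\rho=2+|z|+|w|$. For $|\gamma|>2\rho$, the factor indexed by $\gamma$ is $1+O(\rho|\gamma|^{-3})$. The product therefore converges locally uniformly away from its poles, and these factors together are bounded independently of $(z,w)$. The simple poles along $z=\gamma$ and $w=\bar\gamma$ are cancelled by the $\sigma$-factors. Thus $\Theta$ is entire and nonzero, and it vanishes on all the conics.

Fix a small $\delta>0$, and suppose that $z$ and $\bar w$ have distance at least $\delta$ from $\Gamma$. By the Cauchy–Schwarz inequality,
$$\sum_{|\gamma|\le2\rho}\frac1{|z-\gamma||w-\bar\gamma|}+\sum_{0<|\gamma|\le2\rho}\frac1{|\gamma|^2}=O(\log\rho).$$
So the factors with $|\gamma|\le2\rho$ contribute at most a power of $\rho$. We now use (3), and apply the maximum principle in each variable on the omitted disks. This gives
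$$|\Theta|\lesssim e^{\pi|\zeta|^2/\mathsf v+C|\zeta|}\quad\text{on }\mathbb C^2 .$$

For $\varepsilon>0$ define $u$ by $\hat u=\Theta\,e^{-(\pi/\mathsf v+2\varepsilon)zw}$. At $\zeta=\xi+i\eta$ we have $\operatorname{Re}zw=|\xi|^2-|\eta|^2$, so
$$|\hat u(\xi+i\eta)|\lesssim e^{-\varepsilon|\xi|^2+B|\eta|^2},\qquad B=\frac{2\pi}{\mathsf v}+3\varepsilon .$$
Moving the Fourier inversion integral to $\eta=\pi t/B$ gives $|u(t)|\lesssim e^{-\pi^2|t|^2/B}$. As $\varepsilon\to0$, the rate $\pi^2/B$ tends to $\frac\pi2\mathsf v$. $\square$

### 5.2. Implications for sampled STFT phase retrieval

*Proof of Theorem 1.1 ii).* Here $\Gamma_{\mathcal L}$ is a lattice. Choose $c'$ with $c<c'<\frac\pi2\mathsf v(\mathcal L)$, and take $u$ from Proposition 5.1 ii) with rate $c'$. The functions
$$f_\pm(t)=(t_1\pm i)\,u(t)$$
belong to $L^2_c$ and are not equivalent.

We have $\widehat{t_1u}=\frac i{2\pi}\partial_1\hat u$. Integrate by parts in (1). There is no boundary term, because $\hat u$ vanishes on $\gamma+S^1$. We obtain
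$$V_{\mathbf J}f_\pm(x,\gamma)=(x_1\pm i)\,V_{\mathbf J}u(x,\gamma),\qquad x\in\mathbb R^2,\ \gamma\in\Gamma_{\mathcal L}.$$
The two moduli therefore agree on $\mathcal L$. $\square$

*Proof of Theorem 1.1 i).* By (2), choose a lattice $\Gamma\subseteq\Gamma_{\mathcal L}$ whose volume $\mathsf v$ satisfies $c>\frac\pi2\mathsf v$. Let $f,h\in L^2_c$ have the same phaseless samples on $\mathcal L$, and take $P$ from Theorem 4.5. We may assume $f\ne0$. Let $\Gamma_0$ be $\Gamma$ without the possible exceptional point of that theorem.

**Step 1: A relation on the conics.** Let $P_m$ be the top homogeneous part of $P$. Let $R$ be the rational function with
$$R(\theta_1+i\theta_2)=\overline{P_m(\theta)}/P_m(\theta),\qquad\theta\in S^1 .$$
It is even, and unimodular on the unit circle. Hence
$$R(-1/\bar\lambda)=1/\overline{R(\lambda)}. \tag{11}$$
Compare the coefficients of $r^{m-3/2}e^{2\pi ir}$ in (8), using (7), and continue analytically in $\lambda$. Away from the poles of $R$, this gives
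$$\hat h(C_\gamma(\lambda))=R(\lambda)\,\hat f(C_\gamma(\lambda)),\qquad\gamma\in\Gamma_0 . \tag{12}$$

If $R$ is a constant $\tau$, then $|\tau|=1$, and Proposition 5.1 i) applied to $h-\tau f$ gives $f\sim h$. It remains to exclude nonconstant $R$.

**Step 2: Complex intersections.** Two distant circles are disjoint, but their complexifications meet. For $\beta\in\Gamma$ with $|\beta|>2$, let $\lambda_\beta$ be the solution of
$$\lambda+1/\bar\lambda=\beta,\qquad|\lambda|>1 .$$
Then $\lambda_\beta-\beta\to0$ as $|\beta|\to\infty$, and
$$C_\gamma(\lambda_\beta)=C_{\gamma+\beta}(-1/\bar\lambda_\beta).$$
Fix $\gamma\in\Gamma_0$ and apply (12) to both conics at this point. In view of (11), for all but finitely many $\beta$,
$$\big(|R(\lambda_\beta)|^2-1\big)\,\hat f(C_\gamma(\lambda_\beta))=0. \tag{13}$$

**Step 3: Counting zeros.** Suppose that $R$ is not constant. If $|R(\infty)|\ne1$, then the set $\{|R|=1\}$ is bounded. Otherwise
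$$\log|R(\lambda)|=\operatorname{Re}(b\lambda^{-k})+O(|\lambda|^{-k-1})$$
for some $b\ne0$ and $k\ge1$, so that $\{|R|=1\}$ stays within bounded distance of finitely many rays. In both cases the first factor in (13) vanishes for only $O(r)$ points $\beta\in\Gamma\cap D_r$.

By (10), $|\hat f(C_\gamma(\lambda))|\lesssim e^{A|\lambda|^2}$ for $|\lambda|\ge1$. Lemma 2.1 now gives $\hat f\circ C_\gamma=0$. This holds for every $\gamma\in\Gamma_0$, so $f=0$ by Proposition 5.1 i), a contradiction. $\square$

## 6. THE AIRY DISK FUNCTION

### 6.1. Plane waves on a circle

The far field of $\mathbf A$ has three components, so the bracket of Section 4 is not available. We use the non-oscillating part of the spectrogram instead, together with the following independence statement.

**Proposition 6.1.** *Let $L\subseteq\mathbb R^2$ be a lattice of density $\delta$, let $2z_0\notin L$, and put $Z=\{0\}\cup(z_0+L)\cup(-z_0+L)$. For $z\in Z$, let $q_z$ be a polynomial on $\mathbb R^2$ of degree at most two. Assume that the coefficients of $q_z$ are $O(e^{-b|z|^2})$ for some $b>3\pi\delta$. If*
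$$\sum_{z\in Z}q_z(\theta)e^{-iz\cdot\theta}=0\qquad\text{for all }\theta\in S^1,$$
*then every $q_z$ vanishes on $S^1$.*

The proof is given in Section 7.

### 6.2. Implications for sampled STFT phase retrieval

*Proof of Theorem 1.3.* By (2), choose a lattice $\Gamma\subseteq\Gamma_{\mathcal L}$ whose volume $\mathsf v$ satisfies $c>6\pi\mathsf v$. Let $f,h\in L^2_c$ be such that $U=|V_{\mathbf A}f|^2-|V_{\mathbf A}h|^2$ vanishes on $\mathcal L$. With the notation $f_\omega(t)=f(t-\omega)\overline{f(t)}$ of [10],
$$U(x,\xi)=\iint(f_\omega-h_\omega)(t)\,\mathbf A(x-t+\omega)\mathbf A(x-t)\,e^{2\pi i\xi\cdot\omega}\,dt\,d\omega .$$
Define the moments
$$m_0(\omega)=\int(f_\omega-h_\omega)\,dt\in\mathbb C,\qquad m_1(\omega)=\int t\,(f_\omega-h_\omega)\,dt\in\mathbb C^2 .$$
They are continuous. Since $|t|^2+|t-\omega|^2\ge|\omega|^2/2$, they are $O(e^{-c'|\omega|^2/2})$ for every $c'<c$.

**Step 1: The non-oscillating terms.** By Lemma 3.1, the terms with $j=0$ in the expansion of $\mathbf A(x+\omega)\mathbf A(x)$ are $b^0_\omega(x)+b_\omega^1(x)+\cdots$. Here $b^n_\omega$ is smooth away from the origin and homogeneous of degree $-6-n$, and
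$$b^0_\omega(r\theta)=(2\pi)^{-4}r^{-6}\big(4+2\cos(4\pi\theta\cdot\omega)\big).$$
Replacing $x$ by $x-t$ does not mix different values of $j$. It turns the first two terms into $b_\omega^0$ and $b^1_\omega-t\cdot\nabla b^0_\omega$.

The error bound in (4) allows termwise integration. By Proposition 3.2, the two functions
$$\omega\mapsto m_0(\omega)b^0_\omega(\theta),\qquad \omega\mapsto m_0(\omega)b^1_\omega(\theta)-m_1(\omega)\cdot\nabla b^0_\omega(\theta) \tag{14}$$
have Fourier transforms that vanish on $\Gamma$, for each $\theta\in S^1$. Hence their sums over every coset $\omega_0+\Gamma^*$ are zero.

**Step 2: The moments vanish.** Let $2\omega_0\notin\Gamma^*$, and put $L=4\pi\Gamma^*$ and $z_0=4\pi\omega_0$. The density of $L$ is $\delta=\mathsf v/(4\pi)^2$. As a function of $\theta$, the coset sum of the first function in (14) has the form considered in Proposition 6.1, with any $b<c/(2(4\pi)^2)$. Since $c>6\pi\mathsf v$, we can take $b>3\pi\delta$. It follows that $m_0=0$ on the coset, and by continuity everywhere.

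The second function in (14) now reduces to $-m_1(\omega)\cdot\nabla b^0_\omega(\theta)$, and Proposition 6.1 applies to its coset sum as well. Up to a nonzero constant, the coefficient of $e^{4\pi i\theta\cdot\omega}$ is
$$-6\,m_1(\omega)\cdot\theta+4\pi i\,m_1(\omega)\cdot\big(\omega-(\theta\cdot\omega)\theta\big).$$
It vanishes on $S^1$, and so does its odd part $-6\,m_1(\omega)\cdot\theta$. Thus $m_1=0$ on the coset, and by continuity everywhere.

**Step 3: Conclusion.** Taking Fourier transforms of $m_0=0$ and $m_1=0$ gives
$$|\hat f|=|\hat h|,\qquad \overline{\hat f}\,\nabla\hat f=\overline{\hat h}\,\nabla\hat h .$$
If $f=0$, then $h=0$. Otherwise $\hat h/\hat f$ is a unimodular constant on some disk, and analyticity gives $f\sim h$. $\square$

## 7. APPENDIX: PROOF OF PROPOSITION 6.1

In this section $\tilde\mu(\zeta)=\hat\mu(\zeta/2\pi)$, and estimates involving $b'$ hold for every $0<b'<b$. Let $d(x)=\operatorname{dist}(x,Z)$, which is a bounded function.

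**Step 1: A decaying solution of the Helmholtz equation.** Let $\mu=\sum_zq_z(-i\nabla)\delta_z$. Then $\tilde\mu(\zeta)=\sum_zq_z(\zeta)e^{-iz\cdot\zeta}$ is entire, and
$$|\tilde\mu(\zeta)|\lesssim(1+|\zeta|)^2e^{|\operatorname{Im}\zeta|^2/(4b')}.$$
By assumption $\tilde\mu$ vanishes on the smooth conic $\zeta_1^2+\zeta_2^2=1$. Hence $\Phi=\tilde\mu/(1-\zeta_1^2-\zeta_2^2)$ is entire. The divisor is, up to sign, monic in $\zeta_1$, so $|\Phi(\zeta)|\le\max_{|s|\le1}|\tilde\mu(\zeta_1+s,\zeta_2)|$; see [11, Section 7.3]. Thus $\Phi$ obeys the same bounds as $\tilde\mu$.

Let $E=\frac14\chi Y_0(|\cdot|)$, with $\chi$ as in Section 2.2. Then $(\Delta+1)E=\delta_0-\psi$ for some $\psi\in C_c^\infty(\mathbb R^2)$. A shift of contour shows that $\tilde\psi\Phi=\tilde W_1$, where $W_1$ is smooth and $|W_1|+|\nabla W_1|\lesssim e^{-b'|x|^2}$.

The distribution $W=E*\mu+W_1$ solves $(\Delta+1)W=\mu$. It is smooth off $Z$, where it satisfies
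$$|W(x)|+|\nabla W(x)|\lesssim d(x)^{-3}e^{-b'|x|^2}. \tag{15}$$

It suffices to show that $W=0$ off $Z$. In that case $W=\sum_zp_z(-i\nabla)\delta_z$ for some polynomials $p_z$, and so $q_z=(1-\zeta_1^2-\zeta_2^2)p_z$.

From here on we use only (15) and the equation $\Delta W=-W$ off $Z$. We may therefore assume that $W$ is real-valued.

**Step 2: A weight.** Choose $k>3$, $\varepsilon>0$ and $b'<b$ with $2\pi k\delta+\varepsilon<2b'$. Regard $x$ as a complex variable, with Wirtinger derivatives $\partial,\bar\partial$, and put
$$S(x)=2\log|x\,\sigma_L(x-z_0)\,\sigma_L(x+z_0)|.$$
This function is harmonic off $Z$. By (3),
$$e^{S(x)}\lesssim d(x)^2(1+|x|)^2e^{2\pi\delta|x|^2},$$
and $\partial S-2\pi\delta\bar x$ is bounded on $\{d\ge\rho\}$ for each $\rho>0$.

Let $N_0$ bound the number of points of $Z$ in any translate of $-\operatorname{supp}\chi$. We may take $\chi$ real-valued, and we set $\kappa(x)=\varepsilon'\chi(x)\log(\rho^2+|x|^2)$. Choosing first $\varepsilon'$ and then $\rho$ small, we obtain
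$$\Delta\kappa\ge-\varepsilon/N_0\ \text{ on }\mathbb R^2,\qquad \Delta\kappa>2/\varepsilon\ \text{ on }D_\rho .$$
For $n\ge0$ define
$$\Psi(x)=kS(x)+\varepsilon|x|^2+n\log(1+|x|^2)+\sum_{z\in Z}\kappa(x-z).$$
Then $\Delta\Psi\ge\varepsilon$ off $Z$. We claim that, for large $n$,
$$\Delta\Psi+2|\partial\Psi|^2>2/\varepsilon\quad\text{off }Z. \tag{16}$$

Where $d\le\rho$, this follows from the choice of $\kappa$. Where $d\ge\rho$, we have
$$\partial\Psi=\Big(2\pi k\delta+\varepsilon+\frac n{1+|x|^2}\Big)\bar x+O(1),$$
with an error independent of $n$. So (16) holds outside a disk that does not depend on $n$. On that disk it holds for large $n$, because $\Delta\log(1+|x|^2)>0$.

**Step 3: The weighted estimate.** For $v\in C_c^\infty(\mathbb C\setminus Z)$, integration by parts gives
$$\int\Big(|\partial v+v\,\partial\Psi|^2+\tfrac14|v|^2\Delta\Psi\Big)e^\Psi=\int|\bar\partial v|^2e^\Psi. \tag{17}$$
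By (15) and the choice of $k$ and $\varepsilon$,
$$\int(W^2+|\nabla W|^2)\,d^{-2}e^\Psi<\infty .$$
We may therefore cut off near $Z$ and near infinity and use Fatou's lemma. This yields (17), with $\le$ in place of equality, for $v=\partial W$ and for $v=W$.

For $v=\partial W$ we have $\bar\partial v=-W/4$. Hence
$$\int|\partial W|^2e^\Psi\le\frac1{4\varepsilon}\int W^2e^\Psi .$$
For $v=W$ we use $|\bar\partial W|=|\partial W|$ and
$$|\partial W+W\partial\Psi|^2\ge\tfrac12W^2|\partial\Psi|^2-|\partial W|^2 .$$
Together these give
$$\int\big(\Delta\Psi+2|\partial\Psi|^2\big)W^2e^\Psi\le8\int|\partial W|^2e^\Psi\le\frac2\varepsilon\int W^2e^\Psi .$$
By (16), $W=0$ off $Z$. $\square$
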